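\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal R}
\newcommand{\step}[1]{\medskip\noindent\underline{\textit{#1}}\par\nopagebreak\smallskip\noindent}
\allowdisplaybreaks

\begin{document}

\title{Minimax testing of the first-order intensity model when covariates are measured at finitely many stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intensity of a point pattern is often modelled as an unknown link function of spatial covariates. Existing checks of this model treat the covariates as known everywhere, although they are commonly measured with error at finitely many stations and then interpolated. We determine how well the model can be tested from such measurements. Consider a Poisson process with about $n$ events in dimension $d$, covariates of smoothness $t$ measured at $m$ stations with error variance $\sigma^2$, and departures of smoothness $s$. If the link is smooth enough (two derivatives suffice for one or two covariates), the minimax separation rate is
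\[
n^{-\frac{2s}{4s+d}}+m^{-\frac td}+\Big(\frac{\sigma^2}{m}\Big)^{\frac{2t}{4t+d}}+\Big(\frac{\sigma^2}{mn}\Big)^{\frac{t}{4t+d}} .
\]
This holds without logarithmic loss, for any relation between $n$ and $m$, and with no condition on the level sets of the covariates. The optimal test can detect departures smaller than the error of every interpolated map. For rough links a further term appears, and for Lipschitz links testing can be as hard as mapping. In the plane, with $m\asymp n$, $\sigma=1$ and a common smoothness, the transition occurs at smoothness $(1+\sqrt{17})/4$.
\end{abstract}

\section{Introduction}
Wildfires, trees, mineral deposits and cases of a disease are recorded as point patterns, and their locations are usually related to environmental variables. A flexible way to express this relation is to assume that the first-order intensity is proportional to
\begin{equation}\label{eq:model}
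\lambda(x)=\rho(Z(x)),\qquad x\in W,
\end{equation}
where $W$ is the observation window, $Z$ is a vector of covariates and $\rho$ is an unknown link. Kernel estimators of $\rho$ were introduced by \citet{Guan2008} and \citet{Baddeley2012}. Rates of convergence have since been obtained for Bayesian methods by \citet{Giordano2023} and for neural networks by \citet{Yara2026}.

The question of whether \eqref{eq:model} holds was raised by \citet{Borrajo2017}. For Poisson processes they compare, in $L^2$, an estimator that uses the covariate with one that does not, and they calibrate the comparison by bootstrap. \citet{Dvorak2022} later proposed random shift tests for the significance of a further covariate. Both papers require the covariates at every location. Both observe that such a map can be interpolated from finitely many values, and then treat it as exact. \citet{Borrajo2017} suppose that there are enough measurements for this, without saying how many are enough.

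For a goodness-of-fit test this matters, because the error of the map acts as a missing covariate, which is what the test is designed to find. Incomplete covariate data have been studied for parametric intensities by \citet{Rathbun1996} and \citet{Waagepetersen2008}. Tests of fit with errors in variables are available for parametric regression, see \citet{HallMa2007}. We know of no test for \eqref{eq:model} with guaranteed level and power that allows for the error of the map, and of no lower bound for this problem.

The natural benchmark is the minimax separation rate, see \citet{IngsterSuslina2003}. For a simple null hypothesis and departures of smoothness $s$ it is $n^{-2s/(4s+d)}$; see \citet{IngsterKutoyants2007} and \citet{Fromont2011} for Poisson processes. The closest minimax results on relations between two noisy signals concern equality up to a shift (\citealp{Collier2012}), equality of norms (\citealp{Comminges2013}) and equality of distributions with unequal sample sizes (\citealp{Bhattacharya2015}). In our problem the relation is nonlinear and infinite-dimensional, and the unknown function is evaluated at one of the noisy signals.

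In this work we find the minimax rate for testing \eqref{eq:model} from the point pattern and the raw measurements. It gives a necessary and sufficient number of stations for the covariates to be as good as known. With noisy measurements this number can be smaller, by a power of $n$, than the number that interpolation needs. We also prove that the gain depends on the smoothness of the link, although the link is only a nuisance parameter. Below a critical smoothness the gain shrinks, and for Lipschitz links it can disappear.

Section 2 describes two applications in which the problem arises. Section 3 presents the model, the test and the main theorems. Section 4 works out their consequences in the plane, Section 5 gives two extensions, and Section 6 lists what remains open. The proofs are in the appendices.

\section{Motivating examples}
\citet{Borrajo2017} test whether temperature explains the 1841 wildfires recorded in Canada in June 2015. Their covariate is a smoothed temperature map, and their test rejects the model. They suggest two causes: interaction between fires, and other meteorological variables. A third possible cause is that fires respond to the true temperature, which differs from the map. Proposition \ref{pr:plugin} below shows that this alone can make a true model appear false. We do not reanalyse these data and make no claim about which cause prevails there.

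The same issue arises for the tropical trees of Barro Colorado Island studied by \citet{Dvorak2022}. The trees are completely mapped, while the nitrogen, phosphorus and potassium contents come from soil samples. Here the number of samples is chosen by the investigator, who needs to know when further sampling stops improving the test.

A simple case shows why interpolation is wasteful. Suppose that the link is known to be $\rho(z)=1+z$. Under the model, a map $\hat Z$ leaves the squared residual $\|Z-\hat Z\|^2$, which contains both the squared bias and the variance of the map. Now build two maps from disjoint sets of stations. The inner product of their residuals has no variance term in its mean, so each map may be much too rough to be useful by itself. The difficulty is to do this for an unknown nonlinear link, at which such rough maps cannot be evaluated.

\section{The proposed method}
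\subsection{Previous background}
Let $W=[0,1]^d$, and let $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(W)$. We observe a Poisson process $X$ on $W$ with intensity $n\lambda$. The covariate $Z:W\to[-1,1]^p$ is unknown. Independently of $X$, we observe
\[
Y_i=Z(u_i)+\sigma e_i,\qquad i=1,\dots,m,
\]
at fixed stations $u_i\in W$. The $e_i$ are independent standard normal vectors, $0<\sigma\le1$ and $n,m\ge3$. Throughout,
\[
M=m/\sigma^2,\qquad N=\min(n,M).
\]

For $a>0$, the H\"older ball $C^a(L)$ consists of the functions whose derivatives of order at most $\lceil a\rceil-1$ are bounded by $L$, those of order $\lceil a\rceil-1$ being H\"older with exponent $a-\lceil a\rceil+1$ and constant $L$. Fix $s,t>0$, $\alpha\ge1$, $L\ge2$ and $\kappa\ge1$. Our conditions are the following.
\begin{itemize}
\item[(A.1)] Every open cube of side $\kappa m^{-1/d}$ inside $W$ contains a station.
\item[(A.2)] Each coordinate of $Z$ belongs to $C^t(L)$.
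\item[(A.3)] $\lambda=\rho\circ Z+f\ge0$, with $\rho\in C^\alpha(L)$ on $[-1,1]^p$ and $f\in C^s(L)$ on $W$.
\end{itemize}
The covariate may have critical points, flat regions and disconnected level sets. Condition (A.3) includes every intensity in $C^s(L)$.

The null hypothesis consists of the pairs $(\lambda,Z)$ that satisfy (A.2) and (A.3) with $f=0$. Departures are measured by
\[
\Delta(\lambda,Z)=\inf\{\|\lambda-g\circ Z\|:\ g\text{ measurable}\},
\]
the distance to model \eqref{eq:model} with an unrestricted link. We write $\Delta_\alpha(\lambda,Z)$ for the same infimum over $g\in C^\alpha(L)$. Fix $\gamma\in(0,1/2)$. The \emph{minimax separation} $\eps^*$ is the infimum of the $\eps$ for which some test, possibly randomised, has level $\gamma$ and has power at least $1-\gamma$ at every pair satisfying (A.2), (A.3) and $\Delta(\lambda,Z)\ge\eps$. Note that $\eps^*\le L$.

Some bound on the link under the null hypothesis is unavoidable. For a smooth non-constant $\lambda$, the pair $(\lambda,0)$ violates \eqref{eq:model}. The pair $(\lambda,a\lambda)$ satisfies it with link $z/a$, and the two laws of the data merge in total variation as $a\to0$.

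The letters $c$ and $C$, and the constants implied by $\asymp$ and $\gtrsim$, denote positive numbers that depend only on $d,p,s,t,\alpha,L,\kappa,\gamma$. These parameters, together with $n$ and $\sigma$, are taken as known. Two quantities will recur:
\begin{equation}\label{eq:psi}
\psi=n^{-\frac{2s}{4s+d}}+m^{-\frac td}+(MN)^{-\frac{t}{4t+d}},\qquad
\delta=m^{-\frac td}+\Big(\frac{\log M}{M}\Big)^{\frac t{2t+d}}.
\end{equation}
The first has the order of the expression in the abstract. The second is the usual uniform error of a map of $Z$, compare \citet{Stone1982}. We use the following standard properties of piecewise polynomial regression.

\begin{lemma}\label{le:maps}
Assume (A.1), (A.2) and $m\ge m_0$, for a constant $m_0$. There are three disjoint groups of stations, indexed by $r=0,1,2$, with the following property. For each $a\in[m^{-t/d},2^\alpha]$ there is a linear estimator $\tilde Z_r^{a}$, based on group $r$, such that $\|E\tilde Z_r^a-Z\|_\infty\le Ca$. Its centred version is Gaussian, lies in a fixed space of dimension at most $Ca^{-d/t}$, and has covariance operator at most $(C/M)I$ on $L^2(W;\mathbb R^p)$. Moreover, $E\|\tilde Z_0^\delta-Z\|_\infty\le C\delta$.
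\end{lemma}

\subsection{The test}
The statistic is tuned to a resolution $\eps$ such that
\begin{equation}\label{eq:eps}
\psi+\delta^{\min(\alpha,2)}\le\eps\le1,\qquad \delta\le\eps\,(N\eps^2)^{(\alpha-1)/p}.
\end{equation}
It is built in three steps.

\medskip\noindent\textit{Strips.} Take the pilot map $\hat Z=\tilde Z_0^\delta$. Choose $C_0$ so that the event
\[
\Omega=\{\|\hat Z-Z\|_\infty\le C_0\delta\}
\]
has probability at least $1-\gamma/2$. Put $w=4(p+1)C_0\delta$. For $i=0,\dots,p$, grid $i$ is the partition of $\mathbb R^p$ into cubes of side $w$, shifted by $iw/(p+1)$ in every coordinate. The inverse images of its cubes under $\hat Z$ are called strips. Let $P_i$ replace a function on $W$ by its average over each strip of grid $i$, and put
\[
Q=\frac1{p+1}\sum_{i=0}^p(I-P_i).
\]
Thus $\ip v{Qv}$ measures the variation of $v$ within strips.

Let $V$ be a space of piecewise polynomials on $W$, of dimension at most $C\eps^{-d/s}$, that approximates every member of $C^s(L)$ uniformly within $C\eps$. Let $f_1,f_2,\dots$ be a maximal family in $V$ with $\ip{f_i}{Qf_j}=1_{\{i=j\}}$. Define
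\[
Bv=\sum_i\ip{v}{Qf_i}Qf_i,\qquad A=Q-B.
\]
Then $\ip v{Av}=\min_{g\in V}\ip{v-g}{Q(v-g)}$. In particular $0\le A\le Q\le I$ and $0\le B\le Q$.

\medskip\noindent\textit{Linearised links.} Every link in $C^\alpha(L)$ extends to a member of $\cR$, the set of functions in $C^\alpha(L')$ on $\mathbb R^p$ with period 4 in each coordinate, for a suitable constant $L'$. Fix a smooth even function $\phi$ supported in $[-1,1]^p$ and equal to one near zero. For $l\ge1$, let $S_l$ multiply the Fourier coefficient of index $j$ by $\phi(2^{-l}j)$. Put $S_0=0$ and $\rho_l=S_l\rho-S_{l-1}\rho$.

Let $J$ be the least non-negative integer with $\delta\le\eps2^{J(\alpha-1)}$. If $\alpha=1$, then $J=0$ by \eqref{eq:eps}. Set
\[
\beta=\frac p2-(\alpha-1)\Big(1+\frac d{2t}\Big),\qquad \tau=\min\Big(\alpha-1,\frac{t|\beta|}d\Big),\qquad
a_l=\eps\,2^{\,l(\alpha-1)-\tau\min(l,J-l)}.
\]
We have $\eps\le a_l\le2^{\alpha-1}\delta$ for $1\le l\le J$, so Lemma \ref{le:maps} applies. For $r=1,2$ and $\rho\in\cR$, define
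\begin{equation}\label{eq:F}
F_r(\rho)=\sum_{l=1}^J\Big\{\rho_l(\hat Z)+\nabla\rho_l(\hat Z)\cdot\big(\tilde Z_r^{a_l}-\hat Z\big)\Big\}.
\end{equation}
The link is evaluated only at the pilot map, and the rough maps enter linearly. The slow components of the link are few and may have large slopes, so they are paired with very rough maps. The fast components are many and have small slopes, so they are paired with smoother maps. Components beyond level $J$ are almost constant on strips. They are removed by $Q$ and never estimated.

\medskip\noindent\textit{The statistic.} Split $X$ into $X_1$ and $X_2$ by independent fair coins, and put $\hat\lambda_r(v)=(2/n)\sum_{x\in X_r}v(x)$. For $H\in\{Q,A\}$ let
\[
\Gamma_H(\rho)=\ip{F_1(\rho)}{HF_2(\rho)}-\hat\lambda_1(HF_2(\rho))-\hat\lambda_2(HF_1(\rho)).
\]
The test statistic is
\begin{equation}\label{eq:T}
T=\sum_i\hat\lambda_1(Qf_i)\,\hat\lambda_2(Qf_i)+\inf_{\rho\in\cR}\Gamma_Q(\rho)-\inf_{\rho\in\cR}\Gamma_A(\rho).
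\end{equation}
It estimates the fall in the residual sum of squares when a smooth function of location is added to the covariate model.

Several ingredients have precedents. Comparing fits with and without location is the idea of \citet{Borrajo2017}. Products of independent replicates are classical for measurement error (\citealp{Fuller1987}), as is the removal of diagonal terms for quadratic functionals (\citealp{BickelRitov1988}). The pairing of resolutions in \eqref{eq:F} resembles the hyperbolic truncation of \citet{Robins2008}.

\subsection{Minimax properties and calibration}
Our main result identifies the minimax separation up to constants.

\begin{theorem}\label{th:main}
Assume (A.1) and
\begin{equation}\label{eq:alpha}
\alpha>1+\max\Big\{\frac d{4t+d},\ \frac{pt}{2t+d}\Big\}.
\end{equation}
Then, for all $n,m\ge3$ and $\sigma\in(0,1]$,
\[
\eps^*\asymp n^{-\frac{2s}{4s+d}}+m^{-\frac td}+\Big(\frac{\sigma^2}{m}\Big)^{\frac{2t}{4t+d}}+\Big(\frac{\sigma^2}{mn}\Big)^{\frac{t}{4t+d}}.
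\]
The lower bound holds for every $\alpha\ge1$ and every fixed placement of the stations.
\end{theorem}

Condition \eqref{eq:alpha} holds for all $d$ and $t$ when $\alpha\ge\max(2,1+p/2)$. The first term is the rate for a known covariate. The second comes from the gaps between stations, and the third from measurement error. The fourth can dominate only when the covariate is rougher than the departure and $n<M$. One must then decide whether the intensity follows fine details of the covariate that the point pattern alone cannot reveal, and the evidence lies in the correlation between the two data sets.

The smoothness of the link does not appear in this rate. The next theorem shows that it does appear below the first threshold in \eqref{eq:alpha}.

\begin{theorem}\label{th:rough}
Let $\alpha\ge1$, $n\le\kappa M$ and $s\le\alpha t$. For every fixed placement of the stations,
\[
\eps^*\ge c\Big\{\psi+M^{-\frac{\alpha t}{2t+d}}(\log M)^{-2\max(s,\alpha)}\Big\}.
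\]
If moreover (A.1) holds, and either $\alpha=1$ or $2sp\le\alpha d$, then
\[
\eps^*\le C(\log M)^C\Big\{\psi+M^{-\frac{\alpha t}{2t+d}}\Big\}.
\]
\end{theorem}

The new term is of larger order than $M^{-2t/(4t+d)}$ exactly when $\alpha<1+d/(4t+d)$. At $\alpha=1$ it equals $M^{-t/(2t+d)}$, the rate at which the covariate can be mapped.

Both upper bounds come from a finite-sample statement about $T$.

\begin{theorem}\label{th:T}
Assume (A.1) to (A.3), $m\ge m_0$ and \eqref{eq:eps}. If $\beta\ne0$, there is a constant $C_*$ such that, with probability at least $1-\gamma$,
\[
\frac{\Delta(\lambda,Z)^2}{2(p+1)}-C_*\eps^2\ \le\ T\ \le\ 2\Delta_\alpha(\lambda,Z)^2+C_*\eps^2.
\]
If $\beta=0$, the same holds with $\eps\log(2/\eps)$ in place of $\eps$ in this display.
\end{theorem}

We therefore reject when $T>C_*\eps^2$. This test has level $\gamma$, and it has power at least $1-\gamma$ when $\Delta^2>4(p+1)C_*\eps^2$. The left inequality also gives the upper confidence bound $2(p+1)(T+C_*\eps^2)$ for $\Delta^2$. So a small value of $T$ certifies that the true covariate explains the intensity up to a stated error.

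Finally, no choice of interpolation method can replace this construction.

\begin{proposition}\label{pr:plugin}
Let $pt<\alpha d$, and let $m$ exceed a sufficiently large constant. For every placement of the stations and every map $\check Z:W\to[-1,1]^p$ computed from $Y_1,\dots,Y_m$, there is a pair $(\lambda,Z)$ in the null hypothesis such that, with probability at least $1-\gamma$,
\[
\Delta_\alpha(\lambda,\check Z)\ge c\big(m^{-t/d}+M^{-t/(2t+d)}\big).
\]
\end{proposition}

Hence a procedure that treats $\check Z$ as exact, and has power $1-\gamma$ against a lack of fit of this size, rejects some true model with probability at least $(1-\gamma)^2$.

\section{Illustrative examples}
In this section $d=2$, $p=1$, $\sigma=1$, and (A.1) holds. With a known covariate the rate is $n^{-s/(2s+1)}$. Comparing the terms in Theorem \ref{th:main} gives the number of stations needed to attain it.

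\begin{corollary}
Let $\alpha\ge2$ and $t\ge1/2$, and put $q=s(2t+1)/\{t(2s+1)\}$. Then $\eps^*\asymp n^{-s/(2s+1)}$ if and only if $m\gtrsim n^{\max(q,\,2q-1)}$.
\end{corollary}

Indeed, $m^{-t/2}\le m^{-t/(2t+1)}$ for $t\ge1/2$, so the requirement is $m\min(m,n)\gtrsim n^{2q}$. Table \ref{tab} compares this number with the number needed to bring the error in Proposition \ref{pr:plugin} down to the same rate.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cc|ccc}
$s$&$t$&Known-covariate rate&Stations, optimal test&Stations, interpolation\\\hline
1&1&$n^{-1/3}$&$n$&$n^{4/3}$\\
1&2&$n^{-1/3}$&$n^{5/6}$&$n$\\
2&1&$n^{-2/5}$&$n^{7/5}$&$n^{8/5}$\\
2&2&$n^{-2/5}$&$n$&$n^{6/5}$
\end{tabular}
\caption{Order of the number of stations needed in the plane, for $\alpha\ge2$.}\label{tab}
\end{table}

When the link, the covariate and the departure are equally smooth, Theorems \ref{th:main} and \ref{th:rough} together cover every smoothness from Lipschitz upwards.

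\begin{corollary}
Let $m\asymp n$ and $s=t=\alpha\ge1$, and put $s_*=(1+\sqrt{17})/4\approx1.28$. If $s>s_*$, then $\eps^*\asymp n^{-s/(2s+1)}$. If $1\le s\le s_*$, then $\eps^*$ is of order $n^{-s^2/(2s+2)}$ up to logarithmic factors.
\end{corollary}

Here both inequalities in \eqref{eq:alpha} reduce to $2s^2-s-2>0$, that is, to $s>s_*$. The conditions of Theorem \ref{th:rough} hold for all $s\ge1$, and its new term dominates for $s\le s_*$.

\section{Extensions}
\subsection{Non-Gaussian measurement errors}
The upper bounds hold for independent errors, not necessarily identically distributed, that satisfy $E\exp(v\cdot e_i)\le\exp(|v|^2/2)$ for all $v\in\mathbb R^p$. Appendix A uses normality only through second moments, and through moment generating functions of linear forms and of bilinear forms in two independent vectors. These are bounded by their Gaussian counterparts. For a bilinear form, condition on each vector in turn and replace the other by a Gaussian vector. In particular, an upper bound on $\sigma$ may be used in its place.

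\subsection{Local minima}
The criterion $\Gamma_H$ is quadratic in finitely many Fourier coefficients, but it need not be convex. As in \citet{LohWainwright2012}, this does little harm. Let $\beta\neq0$, and let $q_H(\rho)=\ip{F_1(\rho)}{HF_2(\rho)}$ be the quadratic part. Lemma \ref{le:dev} with $\lambda=0$ shows that, on $\Omega$ and with conditional probability at least $1-\gamma/2$, we have $q_H\ge-C\eps^2$ on $\cR$. Suppose that $\hat\rho\in\cR$ has a non-negative directional derivative towards every point of $\cR$. Since $\cR$ is convex and symmetric, every $\rho\in\cR$ satisfies
\[
\Gamma_H(\rho)-\Gamma_H(\hat\rho)\ge4q_H\big((\rho-\hat\rho)/2\big)\ge-4C\eps^2.
\]
So stationary points may replace the infima in \eqref{eq:T}. Theorem \ref{th:T} then holds with probability $1-2\gamma$ and a larger $C_*$.

\section{Concluding remarks}
We have determined the minimax rate for testing the covariate intensity model when the covariates are measured with error at finitely many stations. For smooth links, the model can be checked at a precision at which the covariates cannot be mapped. For rough links this advantage is reduced, and in the planar case with equal smoothness and $m\asymp n$ we have located the transition exactly.

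Some questions remain. When \eqref{eq:alpha} fails and the conditions of Theorem \ref{th:rough} are not met, our upper and lower bounds need not agree. We do not know whether the second threshold in \eqref{eq:alpha} is necessary. The test uses the smoothness parameters, and its critical value is conservative. We have not studied its numerical performance, and a data-driven calibration would be the next step towards practical use.

\newpage
\appendix
\section{Proofs of the upper bounds}

\step{Proof of Lemma \ref{le:maps}}
Let $\nu_0$ be the largest power of two with $1/\nu_0\ge3\kappa m^{-1/d}$. Divide $W$ into $\nu_0^d\asymp m$ small cubes. By (A.1) each contains three stations, and we give one to each group.

Let $\nu\le\nu_0/C_1$ be a power of two, and divide $W$ into $\nu^d$ cells. On each cell fit a polynomial of degree $\lceil t\rceil$ to the data of group $r$ by least squares. For such a polynomial, the mean of its square over the group's stations in a cell is a Riemann sum for its mean over the cell, with relative error at most $C\nu/\nu_0$. Choose $C_1$ to make this at most $1/2$, and $m_0$ so that $\nu_0\ge C_1$.

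The fit reproduces polynomials. By equivalence of norms on polynomials, it is bounded by $C$ times the largest absolute data value in the cell. Taylor's formula therefore bounds its bias by $C\nu^{-t}$. In an orthonormal basis of the piecewise polynomials, the design Gram matrix is at least $(\nu_0^d/2)I$. So the coefficients have covariance at most $2\sigma^2\nu_0^{-d}I\le(C/M)I$.

Given $a$, take the largest power of two $\nu\le\min\{\max(1,a^{-1/t}),\nu_0/C_1\}$. Then $\nu^{-t}\le Ca$ and $\nu^d\le Ca^{-d/t}$. The supremum of the centred fit is at most $C\nu^{d/2}$ times its largest coefficient in a cellwise orthonormal basis. Its mean is thus at most $C\{\nu^d\log(2\nu)/M\}^{1/2}$, which is at most $C\delta$ when $a=\delta$.\qed

\step{The strips}
For an operator $0\le H\le I$ write $|v|_H=\ip v{Hv}^{1/2}$. This is a seminorm bounded by $\|v\|$.

\begin{lemma}\label{le:strips}
On $\Omega$, every $v\in L^2(W)$ satisfies $\Delta(v,Z)^2\le(p+1)|v|_Q^2$, and every Lipschitz function $g$ on $\mathbb R^p$ satisfies $|g\circ Z|_Q\le C\delta\,\mathrm{Lip}(g)$.
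\end{lemma}

\begin{proof}
Parallel faces of different grids are at least $4C_0\delta$ apart. Hence each coordinate of a point $z$ is at distance less than $2C_0\delta$ from the corresponding faces of at most one grid. There are $p$ coordinates and $p+1$ grids, so some grid has all its faces at distance at least $2C_0\delta$ from $z$. Let $i(z)$ be the first such grid. On $\Omega$, the points $Z(x)$ and $\hat Z(x)$ lie in the same cube of grid $i(Z(x))$.

Take the cube of grid $i(z)$ that contains $z$, and let $g_v(z)$ be the average of $v$ over its strip, or zero if the strip is null. Then $g_v(Z(x))=(P_{i(Z(x))}v)(x)$ almost everywhere. So $(v-g_v\circ Z)^2\le\sum_i(v-P_iv)^2$, and integration gives the first claim. The second holds because the values of $Z$ on a strip have diameter at most $C\delta$.
\end{proof}

From now on we condition on the data of group 0 and assume that $\Omega$ holds. Then $\hat Z$, $Q$, $A$ and $B$ are fixed, while $X_1$, $X_2$ and the data of groups 1 and 2 are independent. We assume $\beta\ne0$ until the end of the proof of Theorem \ref{th:T}.

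\step{Bias and choice of resolutions}
The $S_l$ are convolutions with kernels of bounded $L^1$ norm, so $S_l\rho\in C^\alpha(C)$ for $\rho\in\cR$. They commute with derivatives, and Jackson's inequality gives
\begin{equation}\label{eq:jackson}
\mathrm{Lip}(\rho-S_l\rho)\le C2^{-l(\alpha-1)},\qquad\|\nabla\rho_l\|_\infty\le C2^{-l(\alpha-1)}.
\end{equation}
By Lemma \ref{le:strips} and the definition of $J$,
\begin{equation}\label{eq:tail}
|(\rho-S_J\rho)\circ Z|_Q\le C\eps.
\end{equation}
If $J=0$, then $F_r=0$ and all sums over $l$ below are empty. If $J\ge1$, then $\alpha>1$ and $\tau>0$. Taylor's formula for $S_J\rho$ at $\hat Z$, together with Lemma \ref{le:maps}, gives
\begin{equation}\label{eq:bias}
\|EF_r(\rho)-(S_J\rho)\circ Z\|_\infty\le C\delta^{\min(\alpha,2)}+C\sum_{l=1}^J2^{-l(\alpha-1)}a_l\le C\eps.
\end{equation}

Put $K=2^{Jp}$ and $k_l=a_l^{-d/t}$. Since $\eps\ge\psi\ge N^{-1/2}$, the second part of \eqref{eq:eps} and the minimality of $J$ give
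\begin{equation}\label{eq:K}
K\le2^pN\eps^2.
\end{equation}
We also claim that
\begin{equation}\label{eq:sum}
\sum_{l=1}^J2^{-l(\alpha-1)}\Big(\frac{k_l2^{lp}}{MN}\Big)^{1/2}\le C\eps^2.
\end{equation}
Let $b_l=\eps^{-d/(2t)}(MN)^{-1/2}2^{l\beta}$. The $l$th summand equals $b_l2^{\tau d\min(l,J-l)/(2t)}$, which is at most $b_l2^{|\beta|\min(l,J-l)/2}$. We have $b_0\le\eps^2$ because $\eps\ge(MN)^{-t/(4t+d)}$. Since $2^{J(\alpha-1)}\ge\delta/\eps$ and $\delta^{-1-d/(2t)}\le M^{1/2}$, we also have
\[
b_J\le\eps\,\delta^{-1-d/(2t)}\{K/(MN)\}^{1/2}\le\eps(K/N)^{1/2}\le C\eps^2.
\]
The sequence $b_l$ is geometric, so $b_l\le C\eps^22^{-|\beta|\min(l,J-l)}$. This proves \eqref{eq:sum}.

\step{Decomposition of $T$}
Put $\eta_r(v)=\hat\lambda_r(v)-\ip\lambda v$. This variable is centred, with variance $(2/n)\int v^2\lambda\le C\|v\|^2/n$. Let $\xi_{r,l}$ be the centred version of $\tilde Z_r^{a_l}$, and write
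\[
v(\rho)=\lambda-(S_J\rho)\circ Z,\qquad v_r(\rho)=\lambda-EF_r(\rho),\qquad\zeta_r(\rho)=\sum_{l=1}^J\nabla\rho_l(\hat Z)\cdot\xi_{r,l}.
\]
Then $F_r=\lambda-v_r+\zeta_r$. Substituting in $\Gamma_H$ gives
\[
\Gamma_H(\rho)=R_H(\rho)-\ip\lambda{H\lambda}-\eta_1(H\lambda)-\eta_2(H\lambda),
\]
where
\begin{align}\label{eq:R}
R_H={}&\ip{v_1}{Hv_2}+\big\{\eta_1(Hv_2)+\eta_2(Hv_1)-\ip{\zeta_1}{Hv_2}-\ip{\zeta_2}{Hv_1}\big\}\nonumber\\
&+\big\{\ip{\zeta_1}{H\zeta_2}-\eta_1(H\zeta_2)-\eta_2(H\zeta_1)\big\}.
\end{align}
Let $U=\sum_i\eta_1(Qf_i)\eta_2(Qf_i)$. The first term of \eqref{eq:T} equals $\ip\lambda{B\lambda}+\eta_1(B\lambda)+\eta_2(B\lambda)+U$. Since $Q-A=B$,
\begin{equation}\label{eq:Tdec}
T=U+\inf_\cR R_Q-\inf_\cR R_A.
\end{equation}

\begin{lemma}\label{le:dev}
Let $\lambda$ be any measurable function with $0\le\lambda\le2L$. With conditional probability at least $1-\gamma/2$, we have $|U|\le C\eps^2$ and, for all $\rho\in\cR$ and $H\in\{Q,A\}$,
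\[
\tfrac12|v(\rho)|_H^2-C\eps^2\le R_H(\rho)\le\tfrac32|v(\rho)|_H^2+C\eps^2.
\]
\end{lemma}

\begin{proof}
By independence, $EU^2\le Cn^{-2}\mathrm{tr}(B^2)\le Cn^{-2}\eps^{-d/s}\le C\eps^4$.

We treat the three addends of \eqref{eq:R} in turn, using two elementary facts. The unit ball of a normed space of dimension $q$ has a $1/4$-net with at most $9^q$ points. The supremum of a bilinear form over two unit balls is at most twice its largest absolute value over two such nets. Let $\mathcal B_l$ be the unit ball, in the uniform norm, of the $\mathbb R^p$-valued trigonometric polynomials of degree at most $2^l$ in each coordinate. This space has dimension at most $C2^{lp}$. By \eqref{eq:jackson}, $\nabla\rho_l\in C2^{-l(\alpha-1)}\mathcal B_l$.

\medskip\noindent\textit{First addend.} By \eqref{eq:bias}, $|v_r-v|_H\le C\eps$. So $\ip{v_1}{Hv_2}$ differs from $|v|_H^2$ by at most $C\eps|v|_H+C\eps^2$.

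\medskip\noindent\textit{Second addend.} The map $\rho\mapsto EF_r(\rho)$ is linear and depends on at most $CK$ Fourier coefficients. So the functions $H^{1/2}v_r(\rho)$, for $r=1,2$ and $\rho\in\cR$, lie in a fixed space $\mathcal E$ of dimension at most $CK$. Let $e$ range over the unit ball of $\mathcal E$. Expansion in an orthonormal basis gives
\[
E\sup_e|\eta_r(H^{1/2}e)|\le C(K/n)^{1/2}.
\]
For $g\in\mathcal B_l$, the variable $\ip{g(\hat Z)\cdot\xi_{r,l}}{H^{1/2}e}$ is centred Gaussian with variance at most $C/M$. The nets and the Gaussian maximal inequality give, for $l\le J$,
\[
E\sup_{g\in\mathcal B_l}\sup_e|\ip{g(\hat Z)\cdot\xi_{r,l}}{H^{1/2}e}|\le C(K/M)^{1/2}.
\]
Sum over $l$ with weights $2^{-l(\alpha-1)}$ and use \eqref{eq:K}. For all $\rho$ simultaneously, the second addend is then at most $U_1(|v|_H+C\eps)$ in absolute value, where $EU_1\le C\eps$.

\medskip\noindent\textit{Third addend.} Expand $g\in\mathcal B_l$ in the real trigonometric basis. By Parseval's identity its coefficients have Euclidean norm at most $C$. The basis functions are uniformly bounded, and $E\|\xi_{2,l}\|^2\le Ck_l/M$. The Cauchy--Schwarz inequality and independence give
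\begin{equation}\label{eq:cross}
E\sup_{g\in\mathcal B_l}\eta_1\big(H(g(\hat Z)\cdot\xi_{2,l})\big)^2\le C\frac{2^{lp}k_l}{nM}.
\end{equation}
The same holds with the indices 1 and 2 exchanged.

Next take $g\in\mathcal B_l$ and $g'\in\mathcal B_{l'}$, and put $j=\max(l,l')$. We can write
\[
\ip{g(\hat Z)\cdot\xi_{1,l}}{H(g'(\hat Z)\cdot\xi_{2,l'})}=(C/M)\,G^\top\Lambda G',
\]
where $G$ and $G'$ are independent standard normal vectors. The matrix $\Lambda$ has singular values $\mu_i\le1$ and rank at most $C\min(k_l,k_{l'})\le Ck_j$. For $|x|\le1/2$,
\[
E\exp(xG^\top\Lambda G')=\prod_i(1-x^2\mu_i^2)^{-1/2}\le\exp(Cx^2k_j).
\]
The product of the two nets has at most $\exp(C2^{jp})$ points. The expected maximum of $|G^\top\Lambda G'|$ over it is thus at most $C(2^{jp}/x+xk_j)$ for $0<x\le1/2$. Optimising in $x$,
\begin{equation}\label{eq:chaos}
E\sup_{g,g'}\big|\ip{g(\hat Z)\cdot\xi_{1,l}}{H(g'(\hat Z)\cdot\xi_{2,l'})}\big|\le\frac CM\big\{(k_j2^{jp})^{1/2}+2^{jp}\big\}.
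\end{equation}
Sum \eqref{eq:chaos} with weights $2^{-(l+l')(\alpha-1)}$, and the square root of \eqref{eq:cross} with weights $2^{-l(\alpha-1)}$. By \eqref{eq:K} and \eqref{eq:sum}, the supremum $U_2$ of the absolute value of the third addend satisfies
\[
EU_2\le C\sum_{j=1}^J2^{-j(\alpha-1)}\Big(\frac{k_j2^{jp}}{MN}\Big)^{1/2}+\frac{CK}M\le C\eps^2.
\]

Apply Markov's inequality to $|U|$, and to $U_1$ and $U_2$ for both choices of $H$. With the required probability, $|R_H-|v|_H^2|\le C\eps|v|_H+C\eps^2$ on all of $\cR$. The lemma follows from $C\eps|v|_H\le|v|_H^2/2+C^2\eps^2/2$.
\end{proof}

\step{Proof of Theorem \ref{th:T}}
With probability at least $1-\gamma$, both $\Omega$ and the event of Lemma \ref{le:dev} hold. Let $\rho\in\cR$ extend the link in (A.3). Then $v(\rho)=f+(\rho-S_J\rho)\circ Z$. The choice of $V$ gives $|f|_A\le C\eps$, so $|v(\rho)|_A\le C\eps$ by \eqref{eq:tail}. Hence $|\inf R_A|\le C\eps^2$, and \eqref{eq:Tdec} gives
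\[
|T-\inf_\cR R_Q|\le C\eps^2.
\]
For every $\rho\in\cR$, the function $v(\rho)$ differs from $\lambda$ by a function of $Z$. So $|v(\rho)|_Q^2\ge\Delta(\lambda,Z)^2/(p+1)$ by Lemma \ref{le:strips}, which proves the left inequality. By \eqref{eq:tail}, $|v(\rho)|_Q\le\|\lambda-\rho\circ Z\|+C\eps$. Taking the infimum over $\rho$ proves the right inequality.

If $\beta=0$, then $\tau=0$, and \eqref{eq:bias} and \eqref{eq:sum} each acquire a factor $J+1\le C\log(2/\eps)$. The rest of the argument is unchanged.\qed

\step{Upper bound in Theorem \ref{th:main}}
Take $\eps=C_2\psi$ with $C_2$ large. If $\eps>1$ or $m<m_0$, the claim follows from $\eps^*\le L$. Otherwise it suffices to verify \eqref{eq:eps}, since \eqref{eq:alpha} implies $\beta<0$.

By \eqref{eq:alpha}, $\min(\alpha,2)\,t/(2t+d)>2t/(4t+d)$. So $\delta^{\min(\alpha,2)}\le C\psi$, which gives the first part of \eqref{eq:eps}.

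For the second part we show that $\delta\le C\psi(N\psi^2)^{(\alpha-1)/p}$, and then enlarge $C_2$. This is clear if $\delta\le2\psi$, because $N\psi^2\ge1$. Otherwise $(\log M/M)^{t/(2t+d)}\ge\delta/2>\psi$, so $\log M\le C\log(2/\psi)$. From $\psi^{4+d/t}\ge1/(MN)$ we obtain
\[
\frac\delta\psi\le2\Big(\frac{\log M}{M\psi^{2+d/t}}\Big)^{\frac t{2t+d}}\le2\big(N\psi^2\log M\big)^{\frac t{2t+d}}.
\]
Whether $N=n$ or $N=M$, the definition of $\psi$ gives $N\psi^2\ge\psi^{-d/(2\max(s,t))}$. Thus $\log M$ is bounded by a constant times any fixed positive power of $N\psi^2$. The claim follows because $t/(2t+d)<(\alpha-1)/p$.\qed

\step{Upper bound in Theorem \ref{th:rough}}
Take $\eps=C_2(\psi+\delta^{\min(\alpha,2)})$. As before, we may assume $\eps\le1$ and $m\ge m_0$. If $\alpha=1$, then \eqref{eq:eps} is immediate. Otherwise $N\ge n/\kappa$ and $2sp\le\alpha d$ give $N\eps^2\ge\eps^{-d/(2s)}\ge\eps^{-p/\alpha}$ for large $C_2$. Since $\delta^\alpha\le\eps$,
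\[
\delta/\eps\le\eps^{-(\alpha-1)/\alpha}\le(N\eps^2)^{(\alpha-1)/p}.
\]
So \eqref{eq:eps} holds, and Theorem \ref{th:T} gives $\eps^*\le C\eps\log(2/\eps)\le C\eps\log M$. Finally $\delta^2\le C\psi$, so $\eps\le C\{\psi+(\log M/M)^{\alpha t/(2t+d)}\}$.\qed

\section{Proofs of the lower bounds}

\step{Common construction}
The stations are now arbitrary. All coordinates of $Z$ but the first are set to zero, so we write $Z$ as a scalar.

We compare two priors on pairs satisfying (A.2) and (A.3). Suppose that the first is supported by the null hypothesis, that the second gives probability at least $1-\gamma'$ to $\{\Delta\ge\eps\}$, and that the two laws of the data are within $\gamma'$ in total variation. If $2\gamma'<1-2\gamma$, no test has both error probabilities at most $\gamma$. Hence $\eps^*\ge\eps$.

Divide $W$ into $k=h^{-d}$ cells, where $1/h$ is a multiple of four. ``Choose $k\ge x$'' will mean the smallest such $k$ that is at least $x$ and at least a large constant. Thus $k\asymp x$ for $x\ge1$. Call a cell \emph{light} if its interior contains at most $8m/k$ stations. At least $7k/8$ cells are light. Each of the slabs $\{x_1\le1/4\}$ and $\{x_1\ge3/4\}$ contains at least $k/8$ light cells. The index $j$ runs over the light cells.

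Fix a smooth $\varphi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $\varphi_j$ be its copy on cell $j$, and call the copy of $[1/4,3/4]^d$ the core of the cell. For independent uniform signs $\theta_j$ put $\Phi_\theta=\sum_j\theta_j\varphi_j$. Its H\"older norm of order $s$ is at most $Ch^{-s}$, and likewise for $t$. With probability tending to one as $k\to\infty$, each slab has at least $k/32$ light cells of each sign. For an amplitude $a$,
\begin{equation}\label{eq:y}
y_j:=\frac{a^2}{\sigma^2}\sum_i\varphi_j(u_i)^2\le\frac{8Ma^2}k,\qquad\text{and } y_j=0\text{ if }k>8m.
\end{equation}

We use two further facts. First, suppose that $Z$ takes the same constant value on two disjoint sets of volume at least $\mu$, and that $\lambda$ equals $1+a$ on one and $1-a$ on the other. Then, for every $g$, these sets contribute at least $2\mu a^2$ to $\|\lambda-g\circ Z\|^2$. Second, let $\mathcal L_g$ be the likelihood ratio of the Poisson process with intensity $n(\lambda_0+g)$ to that with intensity $n\lambda_0$. Under the latter,
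\begin{equation}\label{eq:poisson}
E[\mathcal L_g\mathcal L_{g'}]=\exp\Big(n\int gg'/\lambda_0\Big).
\end{equation}

\step{Lower bound in Theorem \ref{th:main}}
The first two constructions follow Ingster's method of random signs. Below, $c_0$ is a small constant.

\medskip\noindent\textit{The term in $n$.} Choose $k\ge n^{2d/(4s+d)}$ and $a=c_0h^s$. Take $Z=0$, and compare $\lambda=1$ with $\lambda=1+a\Phi_\theta$. The cores give $\Delta\ge ca$ with high probability. By \eqref{eq:poisson}, the chi-squared divergence satisfies
\[
1+\chi^2\le\cosh(na^2/k)^k\le\exp\{n^2a^4/(2k)\}\le\exp(c_0^4/2).
\]
So $\eps^*\ge cn^{-2s/(4s+d)}$.

\medskip\noindent\textit{The terms in $m$.} Choose $k\ge\min\{9m,M^{2d/(4t+d)}\}$ and $a=c_0h^t$. Fix a smooth $\omega:W\to[-1,1]$ equal to $-1$ on the left slab and to $1$ on the right slab. The null pair is $Z=a\omega$, $\lambda=1+Z$. The alternative is
\begin{equation}\label{eq:alt}
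Z=a(\omega+\Phi_\theta),\qquad\lambda=1+a\omega,
\end{equation}
which satisfies (A.3) with $\rho=1$ and $f=a\omega$. On left cores with $\theta_j=1$ we have $Z=0$ and $\lambda=1-a$. On right cores with $\theta_j=-1$ we have $Z=0$ and $\lambda=1+a$. Hence $\Delta\ge ca$ with high probability.

Only the law of the measurements changes, and $1+\chi^2=\prod_j\cosh y_j$. By \eqref{eq:y}, this equals one if $k>8m$. Otherwise $k\ge M^{2d/(4t+d)}$, and it is at most $\exp(32M^2a^4/k)\le\exp(32c_0^4)$. So $\eps^*\ge c(m^{-t/d}+M^{-2t/(4t+d)})$.

\medskip\noindent\textit{The mixed term.} If $n>M$, it is smaller than the preceding bound. Let $n\le M$, and choose $k\ge(nM)^{d/(4t+d)}$ and $a=c_0h^t$. Keep the alternative \eqref{eq:alt}. Under the null hypothesis take the same random covariate $Z=a(\omega+\Phi_\theta)$, with $\lambda=1+Z$.

Under both priors the cells are independent and the measurements have the same law. Given the measurements, $\theta_j=\pm1$ has probability $(1\pm\tanh G_j)/2$, where
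\[
G_j=\frac a{\sigma^2}\sum_i\varphi_j(u_i)\{Y_i-a\omega(u_i)\}.
\]
Here $EG_j^2=y_j+y_j^2$, so $E\tanh^2G_j\le\min(1,y_j+y_j^2)\le2y_j$. In cell $j$, the likelihood ratio of the null mixture to the alternative mixture is
\[
\tfrac12(1+\tanh G_j)\mathcal L_{a\varphi_j}+\tfrac12(1-\tanh G_j)\mathcal L_{-a\varphi_j},\qquad\lambda_0=1+a\omega.
\]
Under the alternative, $X$ and $G_j$ are independent. Put $x_j=na^2\int\varphi_j^2/\lambda_0$, so that $x_j\le2na^2/k\le1$. By \eqref{eq:poisson}, the second moment of the ratio is
\[
\cosh x_j+\sinh x_j\,E\tanh^2G_j\le1+x_j^2+4x_jy_j.
\]
Multiplying over cells gives $1+\chi^2\le\exp(68\,nMa^4/k)\le\exp(68c_0^4)$. So $\eps^*\ge c(nM)^{-t/(4t+d)}$.\qed

\step{Lower bound in Theorem \ref{th:rough}}
The term $\psi$ has just been obtained. For the other term we use an oscillating link, under which the sign of the intensity perturbation in a cell is the parity of the height of the covariate. The data carry almost no information on this parity. The argument is a form of the moment matching of \citet{Lepski1999}, applied jointly to the measurements and the events.

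\medskip\noindent\textit{The priors.} Choose $k\ge(\kappa M)^{d/(2t+d)}$. With $c_0$ small, and then $c_1$ small, put
\[
D=\lceil2\log_2k\rceil,\qquad b=c_0h^t,\qquad w=\frac b{64D^2},\qquad a=c_1h^{\alpha t}D^{-2\max(s,\alpha)}.
\]
Since $k$ is large, $D\ge\lceil\max(s,\alpha)\rceil$. Take a smooth $\vartheta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$, equals one on $[1/2,\infty)$, and satisfies $|\vartheta^{(i)}|\le(16D)^i$ for $i\le D$. It is obtained by convolving a step function with $D$ uniform densities of width $1/(8D)$ and one smooth density of width $1/8$. Define
\[
\rho(z)=1+a\,\vartheta(z/b)\cos(\pi z/w).
\]
The derivatives of $\rho-1$ of order $i\le\lceil\alpha\rceil$ are at most $Caw^{-i}$. Its H\"older norm of order $\alpha$ is therefore at most $Caw^{-\alpha}\le1$.

Fix a smooth $\bar\varphi$ with values in $[0,1]$, supported in $[1/4,3/4]^d$ and equal to one on $[1/3,2/3]^d$. Let $\bar\varphi_j$ be its copy on cell $j$. For independent binomial variables $I_j$ with parameters $D$ and $1/2$, put
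\[
Z=\sum_j(b\bar\varphi_j+wI_j\varphi_j).
\]
This satisfies (A.2), because $wD\le b/4$. For $z\in[0,D]$ define
\[
g_{j,z}=a\,\vartheta(\bar\varphi_j+zw/b)\cos(64\pi D^2\bar\varphi_j).
\]
On cell $j$ we have $\rho(Z)-1=(-1)^{I_j}g_{j,I_j}$. Indeed, $\varphi_j=1$ where $\bar\varphi_j>0$, and both sides vanish where $\bar\varphi_j=0$. The two priors use this covariate, with
\[
\lambda=\rho(Z)=1+\sum_j(-1)^{I_j}g_{j,I_j}\qquad\text{and}\qquad\lambda=1+\sum_j\theta_jg_{j,I_j},
\]
respectively. The signs $\theta_j$ are independent of the $I_j$. The last sum has H\"older norm of order $s$ at most $Ca(D^2/h)^s\le1$, since $s\le\alpha t$. So (A.3) holds under the second prior, with link one.

\medskip\noindent\textit{Separation.} Under the second prior, $Z=b+wI_j$ and $\lambda=1+a\theta_j$ on a subcube of cell $j$ of volume $3^{-d}/k$. Let $k_i^\pm$ count the light cells with $I_j=i$ and $\theta_j=\pm1$. Then
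\[
\Delta^2\ge\frac{2a^2}{3^dk}\sum_{i=0}^D\min(k_i^+,k_i^-)\ge\frac{a^2}{3^dk}\Big(\frac{7k}8-\sum_{i=0}^D|k_i^+-k_i^-|\Big).
\]
The last sum has mean at most $\{(D+1)k\}^{1/2}=o(k)$. So $\Delta\ge ca$ with high probability.

\medskip\noindent\textit{Total variation.} Fix a light cell $j$. Let $p_{z,\pm}$ be the density of its data when the intensity is $n(1\pm g_{j,z})$ and the covariate is $b\bar\varphi_j+wz\varphi_j$. The two mixture densities for this cell differ by
\[
2^{-D-1}\sum_{i=0}^D\binom Di(-1)^i(p_{i,+}-p_{i,-}).
\]
A $D$th finite difference with unit step is an average of $D$th derivatives. So this function has $L^1$ norm at most
\begin{equation}\label{eq:diff}
2^{-D}\max_\pm\sup_{0\le z\le D}\|\partial_z^Dp_{z,\pm}\|_1.
\end{equation}
The density is the product of a Gaussian factor and a Poisson factor.

The Gaussian factor is a shift family. Its direction has squared standardised length $y\le8Mw^2/k$. Since $Mh^{2t+d}\le1$, we have $yD\le1/4$. The $i$th Hermite polynomial has second moment $i!$, so for $i\le D$ the $i$th derivative of this factor has $L^1$ norm at most $(y^i\,i!)^{1/2}\le2^{-i}$.

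The Poisson factor is $\mathcal L_z=\mathcal L_{\pm g_{j,z}}$, with $\lambda_0=1$. By \eqref{eq:poisson}, $E[\mathcal L_z\mathcal L_{z'}]=\exp\Psi(z,z')$, where $\Psi(z,z')=n\int g_{j,z}g_{j,z'}$. We have $|\partial_z^ig_{j,z}|\le a(16Dw/b)^i=a(4D)^{-i}$, and $na^2/k\le\kappa Mh^{2t+d}\le1$. Hence
\[
|\partial_z^i\partial_{z'}^{i'}\Psi|\le(4D)^{-i-i'},\qquad0\le i,i'\le D.
\]
Each derivative of $\mathcal L_z$ is bounded by an exponential function of the number of events, so we may differentiate under the expectation. A set of $2i$ elements has at most $(2i)^{2i}$ partitions. Fa\`a di Bruno's formula therefore gives, for $i\le D$,
\[
E(\partial_z^i\mathcal L_z)^2=\partial_z^i\partial_{z'}^i\exp\Psi\,\big|_{z'=z}\le e\,(2i)^{2i}(4D)^{-2i}\le e\,4^{-i}.
\]
The $i$th derivative of the Poisson factor thus has $L^1$ norm at most $2\cdot2^{-i}$.

By Leibniz's rule, $\|\partial_z^Dp_{z,\pm}\|_1\le2\sum_i\binom Di2^{-D}=2$. The cells are independent under both priors. By \eqref{eq:diff}, the total variation between the two laws of the data is at most $k2^{-D}\le1/k$. Hence $\eps^*\ge ca$. Since $h\asymp M^{-1/(2t+d)}$ and $D\asymp\log M$, this is the required bound.\qed

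\step{Proof of Proposition \ref{pr:plugin}}
Choose $k\ge\min\{9m,M^{d/(2t+d)}\}$ and $a=c_0h^t$. Then $a\asymp m^{-t/d}+M^{-t/(2t+d)}$, and $k\to\infty$ with $m$. Consider the null pairs $Z_\theta=a\Phi_\theta$, $\lambda_\theta=1+Z_\theta$. By \eqref{eq:y}, the mutual information between $\theta$ and the measurements is at most $\frac12\sum_jy_j\le4c_0^2k$.

Call $\theta$ \emph{fitted} if $\Delta_\alpha(\lambda_\theta,\check Z)<c_1a$. By Theorem 2.7.1 of \citet{vdVW1996}, the ball $C^\alpha(L)$ on $[-1,1]^p$ is covered by $\exp\{C(c_1a)^{-p/\alpha}\}$ uniform balls of radius $c_1a$. This number is $e^{o(k)}$, because $pt<\alpha d$. If $\theta$ and $\theta'$ are fitted by links in the same ball, then $\|\lambda_\theta-\lambda_{\theta'}\|\le4c_1a$. So they differ in at most $2^{d+2}c_1^2k$ coordinates. For small $c_1$, each ball therefore accounts for at most $2^{k/4}$ fitted sign vectors.

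There are at least $2^{7k/8}$ sign vectors. For large $k$, the fitted proportion is thus at most $2^{-k/2}$, whatever the measurements. Fano's inequality gives
\[
P(\theta\text{ is fitted})\le\frac{4c_0^2k+\log2}{(k/2)\log2}\le\gamma
\]
for small $c_0$ and large $k$. This probability is an average over $\theta$, so the bound holds for at least one fixed $\theta$.\qed

\end{document}
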